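# RANKING UNDER CARE: WHEN A BETTER GAUSSIAN SCORE HAS A HIGHER RETROSPECTIVE AUROC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk score that triggers effective treatment prevents some of the events used to evaluate it, and a better score prevents more. *Detecting Care* observes numerically that retrospective AUROC still rises with score quality, and leaves the question open. We settle it in that paper's model, with jointly normal score and severity and a constant relative treatment effect. For logistic and probit risk, AUROC is strictly increasing in quality under every policy that is nondecreasing in the score. If untreated prevalence is at most one half and the policy removes at most a fraction $\delta$ of risk, at least a fraction $1-\delta$ of any AUROC improvement survives treatment. We then show how far monotonicity extends. Among the links with density proportional to $\cosh(y/2)^{-2\alpha}$, it holds for all parameters and all such policies exactly when $\alpha\ge1$, and the logistic link is the boundary case $\alpha=1$. It also fails for the complementary log-log link. These counterexamples use steep risk and nearly curative treatment. Smooth log-concave risks admit none when $\delta\le1/2$, whereas general nondecreasing risks admit them at arbitrarily small treatment effects.

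## 1 INTRODUCTION

When a risk score directs treatment, the patients it ranks highest are the ones whose outcomes change. Anonymous (2026), in *Detecting Care*, quantifies the resulting loss of retrospective AUROC and concludes that values recorded under different policies cannot be compared directly.

The natural repair is to hold the policy fixed. Suppose two sites have the same case mix and the same rule for turning a patient's rank into treatment, but one uses a better score. The repair works only if that site reports the higher AUROC. This is not obvious. The better score moves future cases up the ranking, but it also moves them into the treated group, where some stop being cases and become highly ranked controls.

Remark 3 of Anonymous (2026) writes these two effects as a bulk term and a boundary term for a threshold policy. It reports that the bulk term is larger throughout a numerical grid, with smallest ratio 1.019, and gives no general proof. We work in the same model, with jointly normal score and severity and a constant relative treatment effect. Our contributions are the following.

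1. **A lower bound on the improvement that survives treatment.** We prove monotonicity for logistic and probit risk, at all parameter values and for all nondecreasing policies. At untreated prevalence at most $1/2$, we bound the retrospective improvement below by a fixed fraction of the untreated improvement (Theorem 1).
2. **An exact boundary.** In the symmetric link family of Prentice (1976), the guarantee holds from the probit link down to the logistic link and fails for every member with heavier tails. It also fails for the complementary log-log link, at any alert fraction below $1/8$, when risk is steep and treatment is nearly curative (Theorem 2).
3. **Other risk curves.** Smooth log-concave risk suffices if the policy at most halves risk (Proposition 1). For general nondecreasing risk, we find the largest possible reversal under a threshold policy in the rare-outcome limit (Proposition 2).

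## 2 RELATED WORK

**Treatment and measured performance.** Pajouheshnia et al. (2017) study by simulation how treatment distorts validation, and Lenert et al. (2019) describe how a successful model comes to look worse. Liley et al. (2021) show that naive updating can make a better fitting procedure appear inferior. Schmitt (2026) constructs a ranking inversion under squared loss in a linear feedback model. Neither of the last two results concerns AUROC as a function of score quality.

**Formal results for AUROC.** For a binary feature, van Amsterdam et al. (2025) compare one model before and after deployment. Chen et al. (2025) compute the AUROC bias from pooling the arms of a randomised trial. The closest work is Anonymous (2026). We take from it the model, the question, the derivative formula for threshold policies, and the optimisation behind its worst alert rate. We know of no earlier proof or disproof of its monotonicity observation.

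**Tools.** We use the rank form of AUROC (Bamber, 1975), Chebyshev's association inequality, and the preservation of log-concavity by convolution and integration (Prékopa, 1973). Comparing symmetric distributions through concavity on a half-line goes back to van Zwet (1964). Preservation of generalised concavity by the heat flow is studied by Ishige et al. (2024), and we prove the half-line case we need directly.

## 3 METHODOLOGY

We compare scores on one population under one policy, with each score triggering its own treatment. The appendices contain the proofs.

### 3.1 SETUP

Let $z$ and $\varepsilon$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. A score of quality $q\in[0,1]$ is $S=qz+\sqrt{1-q^2}\,\varepsilon$, and its rank is $U=\Phi(S)$. Untreated risk is a nondecreasing function $p_0(z)$ with mean $\mu\in(0,1)$. We call it *regular* if $0<p_0<1$, $p_0'>0$, and its first two derivatives are bounded and continuous.

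A *policy* treats a patient of rank $u\in(0,1)$ with probability $t(u)$, where $t$ is nondecreasing. Treatment removes a constant fraction $e\in[0,1]$ of risk. Thus
$$\Pr(Y=1\mid z,U)=p_0(z)W(U),\qquad W=1-et.$$
We exclude $W\equiv0$ and put $\delta=1-\inf W$. The *threshold policy* with alert fraction $\pi\in(0,1)$ has $W(u)=1-\delta\mathbf 1[u>1-\pi]$.

Write $P=\Pr(Y=1)$. Let $R(q)$ be the AUROC of $S$ for $Y$, and let $R_0(q)$ be its value when $e=0$.

A *link* $F$ gives the risks $p_0(z)=F(b_0+b_1z)$, with $b_0\in\mathbb R$ and $b_1>0$. For $0<\alpha<\infty$, let $F_\alpha$ be the distribution function with density
$$f_\alpha(y)\propto\cosh(y/2)^{-2\alpha}.$$
This is the symmetric part of the family of Prentice (1976). The logistic function $\sigma$ is $F_1$. We set $F_\infty=\Phi$, the rescaled limit as $\alpha\to\infty$. The complementary log-log link is $F(y)=1-\exp(-\exp y)$. All these links give regular, log-concave risks.

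### 3.2 AN IDENTITY

We use one letter for a function of the score $s$ and for the same function of the rank $u=\Phi(s)$. Concavity and log-concavity always refer to the score scale. Define
$$m(s)=\mathbb E[p_0(z)\mid S=s],\qquad g=q^{-1}\partial_sm,\qquad k=\varphi g,$$
$$C(x)=\int_0^x m\,du,\qquad K(x)=\int_0^x k\,du.$$
The function $k$ vanishes at ranks $0$ and $1$.

Since $W$ is nonincreasing, there is a probability measure $\omega$ on $[0,1]$ with $W(u)=\omega((u,1])$ almost everywhere. It satisfies $\omega(\{1\})=1-\delta$ and $\omega((0,1])>0$. In other words, every policy acts as a mixture of perfectly curative thresholds.

**Lemma 1.** *For a regular risk and $0<q<1$,*
$$P(1-P)\,\frac{dR}{dq}=\int\big[K(x)-k(x)(x-c)\big]\,\omega(dx),\qquad c=P+R(1-2P).\tag{1}$$

For a threshold policy this is equation (11) of Anonymous (2026). The open question is its sign.

### 3.3 A LOWER BOUND ON THE IMPROVEMENT THAT SURVIVES

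**Theorem 1.** *Let the link be $F_\alpha$ with $1\le\alpha\le\infty$. For every $b_0$, every $b_1>0$, every constant effect and every nondecreasing policy, $R$ is strictly increasing on $[0,1]$. If also $\mu\le1/2$, then for $q_1<q_2$,*
$$R(q_2)-R(q_1)\ \ge\ (1-\delta)\,\big[R_0(q_2)-R_0(q_1)\big].\tag{2}$$

The proof has three steps. First, a maximum principle shows that the log-odds of $m$ are concave wherever $m\le1/2$. Second, this concavity bounds the boundary term of a single threshold by its bulk term. Third, an association inequality passes from single thresholds to mixtures. Prevalence above $1/2$ needs a separate argument.

### 3.4 THE LOGISTIC LINK IS THE EXTREMAL CASE

A link with density $f$ has *tail coefficient* $\kappa$ if, for some $\lambda>0$,
$$\frac{f(y)}{F(y)}=\lambda\big[1-\kappa F(y)+o(F(y))\big]\qquad(y\to-\infty).\tag{3}$$
The coefficient is $1$ for the logistic link, $1/2$ for the complementary log-log link, and $0$ for every $F_\alpha$ with $\alpha<1$.

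**Theorem 2.** *Suppose a link gives regular risks and has tail coefficient $\kappa\ge0$. Fix an alert fraction*
$$0<\pi<\tfrac12-\tfrac34\kappa.$$
*There are $b_0$, $b_1>0$ and $q_0,\delta_0<1$ such that, under the threshold policy with any $\delta\in[\delta_0,1]$, $R$ is strictly decreasing on $[q_0,1]$.*

**Corollary 1.** *For the link $F_\alpha$, retrospective AUROC increases with quality for all parameters, effects and nondecreasing policies if and only if $\alpha\ge1$. For $\alpha<1$ there are counterexamples at every alert fraction below $1/2$. For the complementary log-log link there are counterexamples at every alert fraction below $1/8$.*

Smoothness, symmetry and log-concavity of the link density are therefore not enough, even together.

### 3.5 WEAKER TREATMENTS

Counterexamples of this kind need a strong treatment.

**Proposition 1.** *If $p_0$ is regular and log-concave, then $R$ is strictly increasing on $[0,1]$ under every nondecreasing policy with $\delta\le1/2$.*

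### 3.6 CONSEQUENCES AND SCOPE

**Matched policies preserve a share of the improvement.** Anonymous (2026) regards $\delta\le0.45$ as clinically defensible. In that range, with logistic risk and $\mu\le1/2$, at least 55% of the AUROC gained by raising $q$ remains visible. We do not claim that the factor $1-\delta$ is optimal.

**The constant effect is needed.** Suppose everyone is treated and the effect is $e_0\Phi(z)$, with $0<e_0\le1$. As $b_1\to0$, treated risk tends uniformly to the decreasing function $F(b_0)(1-e_0\Phi(z))$. For small $b_1$ this gives $R(1)<1/2=R(0)$, even with the logistic link.

## 4 EXAMPLES WITHOUT LOG-CONCAVITY

Anonymous (2026) sets up its model for any nondecreasing $p_0$. In that generality, a background risk together with a small high-risk group produces reversals at moderate treatment effects.

**A perfect score can be beaten by a noisy one.** Take $\pi=0.05$, $\delta=1/2$, $\tau=\Phi^{-1}(0.95)$ and $p_0(z)=0.05+0.95\cdot\mathbf 1[z>\tau]$. At $q=1$ the event rate is 7.25% and $R\approx0.659$. Yet $dR/dq\to-\infty$ as $q\uparrow1$, so a little noise raises the AUROC.

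**The largest reversal.** Put
$$\Gamma(\delta)=\frac{1-\sqrt{1-\delta}}{2\,(1+\sqrt{1-\delta})}.$$

**Proposition 2.** *Fix $0<\delta<1$ and $0<q_1<q_2\le1$. For every nondecreasing risk and every threshold policy with this $\delta$,*
$$R(q_1)-R(q_2)\le\Gamma(\delta)+\frac{\delta\mu}{1-\mu}.$$
*There is a sequence of such risks and policies with $\mu\to0$ and $R(q_1)-R(q_2)\to\Gamma(\delta)$.*

The limit does not depend on how close the two qualities are. It equals the largest rare-outcome deficit of an uninformative score, given by equation (7) of Anonymous (2026). At $\delta=0.45$ it is about $0.074$.

## 5 DISCUSSION

The table records when a better score is guaranteed a higher retrospective AUROC.

| Class of risks | All $\delta\le1/2$ | All $\delta\le1$ |
|---|---|---|
| $F_\alpha$ with $\alpha\ge1$, including logistic and probit | yes | yes |
| $F_\alpha$ with $\alpha<1$, or complementary log-log | yes | no |
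| All regular log-concave risks | yes | no |
| All nondecreasing risks | no | no |

Matching policy and case mix therefore does not by itself make retrospective AUROC a valid ranking of scores. The shape of risk also matters. A numerical study with logistic or probit risk and a constant effect cannot reveal this within the normal model, because by Theorem 1 it contains no counterexample.

Our results have limits. They concern population AUROC for scores that differ only in their amount of Gaussian noise, and policies that depend only on the score. Theorem 2 locates a mathematical boundary and does not show that the reversals near it are large. The extremal sequence in Proposition 2 has an alert fraction tending to zero. We have not found the largest $\delta$ for which Proposition 1 holds.

## A THE IDENTITY AND AN AVERAGING LEMMA

In Appendices A to C the risk is regular and $0<q<1$. Since $R$ is continuous on $[0,1]$, it suffices to bound its derivative on the open interval.

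### A.1 NOTATION AND THE IDENTITY

Let $a$ be the mean rank of the recorded cases. A random case outranks a random patient with probability $a$, and outranks another case with probability $1/2$. Hence $a=R(1-P)+P/2$, which gives
$$a-\tfrac12=(R-\tfrac12)(1-P),\qquad c=a-(R-\tfrac12)P=a-(a-\tfrac12)\frac{P}{1-P}.\tag{4}$$
For $0<x\le1$ define
$$D(x)=x-C(x),\qquad \bar a(x)=\frac1{C(x)}\int_0^x u\,m\,du=x-\frac1{C(x)}\int_0^xC\,du,$$
$$J(x)=\int_0^xD\,dC,\qquad J^*(x)=\int_0^xC\,dD.$$
Then $J+J^*=CD$ and $\bar a=J/C+C/2$. Each of $\bar a$, $J/C$ and $J^*/D$ is a running weighted mean of an increasing function, so each is nondecreasing.

We have $P=\int C\,d\omega$. Thus $\nu(dx)=C(x)\,\omega(dx)/P$ is a probability measure on $(0,1]$, and
$$\mathbb E_\nu\bar a=a,\qquad \mathbb E_\nu C=P^{-1}\!\int C^2\,d\omega\ge P.\tag{5}$$

*Proof of Lemma 1.* With $X$ standard normal, $m(s)=\mathbb E\,p_0(qs+\sqrt{1-q^2}X)$ and $g(s)=\mathbb E\,p_0'(qs+\sqrt{1-q^2}X)$. Gaussian integration by parts gives $\partial_qm=sg-\partial_sg$. Therefore $\partial_q(\varphi m)=-\partial_sk$, and $\partial_qC(x)=-k(x)$.

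Put $I=aP=\int\big[xC(x)-\int_0^xC\,du\big]\,\omega(dx)$. Then
$$\partial_qP=-\int k\,d\omega,\qquad \partial_qI=\int[K(x)-xk(x)]\,\omega(dx).$$
Differentiating $RP(1-P)=I-P^2/2$ gives $P(1-P)\,dR/dq=\partial_qI-c\,\partial_qP$, which is (1). □

### A.2 FROM THRESHOLDS TO MIXTURES

For $0<x<1$ put $\gamma(x)=x-K(x)/k(x)$. Then (1) reads
$$P(1-P)\frac{dR}{dq}=(1-\delta)K(1)+\int_{(0,1)}k\,(c-\gamma)\,d\omega.\tag{6}$$

We use one elementary fact repeatedly. If $\psi$ is positive, integrable and strictly log-concave, then
$$\psi(s)\Big/\int_{-\infty}^s\psi\quad\text{is strictly decreasing in }s.\tag{7}$$
Indeed, its reciprocal is $\int_0^\infty\psi(s-y)/\psi(s)\,dy$, whose integrand strictly increases in $s$.

**Lemma 2 (Averaging).** *Let $p_0$ be log-concave. Then $\gamma<\bar a$ on $(0,1)$. Moreover, every bounded nondecreasing $\rho$ on $(0,1]$ with $\mathbb E_\nu\rho\le c$ satisfies $\int k\,(c-\rho)\,d\omega\ge0$.*

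*Proof.* By Prékopa's theorem $m$ is log-concave, so $\varphi m$ is strictly log-concave. By (7),
$$h:=\frac kC=\frac1q\cdot\frac{\partial_sm}{m}\cdot\frac{\varphi m}{C}$$
is strictly decreasing on $(0,1]$, with $h(1)=0$. For $u<x<1$ this says $k(u)/k(x)>C(u)/C(x)$. Integrating over $u$ gives $K(x)/k(x)>x-\bar a(x)$, the first claim.

Both $h$ and $c-\rho$ are nonincreasing. By Chebyshev's association inequality,
$$\int k\,(c-\rho)\,d\omega=P\,\mathbb E_\nu[h(c-\rho)]\ge P\,\mathbb E_\nu[h]\,(c-\mathbb E_\nu\rho)\ge0.\qquad\square$$

## B CONCAVITY OF THE LOG-ODDS

**Lemma 3.** *Let $1\le\alpha\le\infty$ and $G(y,v)=\mathbb E\,F_\alpha(y+\sqrt{2v}X)$, with $X$ standard normal. For every $v\ge0$, the function $w=\log\frac{G}{1-G}$ is concave in $y$ on $(-\infty,0]$.*

*Proof.* Write $F=F_\alpha$ and $f=F'$.

*The unsmoothed link.* For finite $\alpha$ we have $f\propto(\sigma')^\alpha$. Thus $f'/f=2\int_y^0\chi$ with $\chi=\alpha\sigma'$. For the probit link the same formula holds with $\chi=1/2$. In both cases $\chi/f$ is nonincreasing on $y<0$. This is where $\alpha\ge1$ is used.

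By symmetry $1-2F=2\int_y^0f$. Hence
$$Q(y):=\frac{f'}{f\,(1-2F)}=\frac{\int_y^0\chi}{\int_y^0f}$$
is a weighted mean of $\chi/f$ over $[y,0]$, and is nonincreasing on $y<0$. In turn,
$$\frac{f}{F(1-F)}=\frac{\int_{-\infty}^yQ\,f\,(1-2F)}{\int_{-\infty}^yf\,(1-2F)}$$
is a running weighted mean of $Q$, so it is nonincreasing on $y<0$. It equals $w_y(y,0)$, which proves the claim at $v=0$. A smoothed probit link is a rescaled probit link, so the case $\alpha=\infty$ is complete.

*Bounded derivatives.* Let $\alpha$ be finite. Since $Q(-\infty)=\alpha$, the last display and symmetry give $f\le\alpha F(1-F)$ everywhere. Since $f'/f=-\alpha\tanh(y/2)$, each derivative of $f$ is bounded in absolute value by a constant times $f$. Jensen's inequality then gives $|\partial_y^jG|\le M_j\,G(1-G)$ for each $j\ge1$, uniformly in $y$ and $v$. So every $y$-derivative of $w$ of positive order is bounded.

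*Smoothing.* The heat equation $G_v=G_{yy}$ becomes $w_v=w_{yy}+\beta(w)w_y^2$, where $\beta=1-2\sigma$. Differentiating twice, $n=w_{yy}$ satisfies
$$\mathcal Ln:=n_v-n_{yy}-2\beta w_y\,n_y-\big(5\beta'w_y^2+2\beta w_{yy}\big)n=\beta''(w)\,w_y^4.$$
We regard $\mathcal L$ as a linear operator with bounded coefficients. For $y\le0$ we have $w\le0$, so $\beta''(w)=-2\sigma''(w)\le0$ and $\mathcal Ln\le0$. Also $n(y,0)\le0$ there, and $n(0,v)=0$ because $w$ is odd.

For large $M$, the function $Z=\exp(Mv)(1+y^2)$ has $\mathcal LZ>0$. Fix $\eta>0$ and put $\tilde n=n-\eta Z$, so that $\mathcal L\tilde n<0$ on $y\le0$. In that region $\tilde n$ is negative at $v=0$, at $y=0$, and for all large $|y|$ uniformly in $v$. If it ever reached zero, then at the first such time and place we would have $\tilde n_v\ge0$, $\tilde n_y=0$ and $\tilde n_{yy}\le0$. This gives $\mathcal L\tilde n\ge0$, a contradiction. Letting $\eta\downarrow0$ proves $n\le0$. □

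## C MONOTONICITY IN QUALITY

### C.1 PROOF OF THEOREM 1

We have $m(s)=G(b_0+b_1qs,v)$ with $2v=b_1^2(1-q^2)$. Put $s_0=-b_0/(b_1q)$ and $x_0=\Phi(s_0)$. By Prékopa's theorem $m$, $1-m$ and $g$ are log-concave. The function $g$ is symmetric about $s_0$, and so is nonincreasing in $|s-s_0|$. Also, $\mu\le1/2$ exactly when $s_0\ge0$.

Suppose there is a bounded nondecreasing $\rho$ with
$$\gamma<\rho\ \text{ on }(0,1),\qquad \mathbb E_\nu\rho\le c.\tag{8}$$
Then (6) and Lemma 2 give
$$P(1-P)\frac{dR}{dq}\ge(1-\delta)K(1)+\int_{(0,1)}k\,(\rho-\gamma)\,d\omega>0,\tag{9}$$
where strictness follows from $\omega((0,1])>0$. The first two cases construct such a $\rho$.

**Case 1: $R\le1/2$.** Here $c\ge a$ by (4). By (5) and Lemma 2, $\rho=\bar a$ satisfies (8).

**Case 2: $R>1/2$ and $\mu\le1/2$.** Take the nondecreasing function
$$\rho=\frac JC+\frac{J^*}{D}.$$

First let $0<u<x\le x_0$. By Lemma 3, $k/[\varphi m(1-m)]$ is nonincreasing up to rank $x_0$. Therefore
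$$\begin{aligned}
\frac{k(u)}{k(x)}&\ge\frac{[\varphi m(1-m)](u)}{[\varphi m(1-m)](x)}\\
&=(1-m(u))\frac{[\varphi m](u)}{[\varphi m](x)}+m(u)\frac{[\varphi(1-m)](u)}{[\varphi(1-m)](x)}\\
&>(1-m(u))\frac{C(u)}{C(x)}+m(u)\frac{D(u)}{D(x)}.
\end{aligned}$$
The equality uses $\frac1{m(1-m)}=\frac1m+\frac1{1-m}$ at $x$. The last step applies (7) to $\varphi m$ and to $\varphi(1-m)$. Integrating over $u$ and using $J+J^*=CD$ gives
$$\frac Kk>\frac{J^*}C+\frac JD=x-\rho.$$
So $\gamma<\rho$ on $(0,x_0]$.

Beyond $x_0$ both $\varphi$ and $g$ are nonincreasing, because $s_0\ge0$. On the rank scale $\gamma'=Kk'/k^2$, so $\gamma$ is nonincreasing there. Hence $\gamma(x)\le\gamma(x_0)<\rho(x_0)\le\rho(x)$ for $x>x_0$. This proves the first half of (8).

For the second half, $D\le1-C$ and $\bar a=J/C+C/2$ give
$$\rho=\frac JC+C-\frac JD\ \le\ \frac JC+C-\frac J{1-C}\ =\ \bar a-(\bar a-\tfrac12)\frac C{1-C}.$$
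Both $\bar a$ and $C/(1-C)$ are nondecreasing, and $a>1/2$ by (4). Chebyshev's inequality, followed by Jensen's inequality and (5), gives
$$\mathbb E_\nu\rho\le a-(a-\tfrac12)\,\mathbb E_\nu\frac C{1-C}\le a-(a-\tfrac12)\frac P{1-P}=c.$$

**The bound (2).** Cases 1 and 2 establish (9) whenever $\mu\le1/2$. Then $P\le\mu$ gives $P(1-P)\le\mu(1-\mu)$. Lemma 1 with $W\equiv1$ gives $K(1)=\mu(1-\mu)\,dR_0/dq$. So $dR/dq\ge(1-\delta)\,dR_0/dq$, and integration gives (2).

**Case 3: $R>1/2$ and $\mu>1/2$.** Put $j(x)=k(x)(x-c)-K(x)$. By (1) we must show $\int j\,d\omega<0$. Note that $c=R(1-P)+P(1-R)$ lies in $(0,1)$. We have $j(0)=0$ and $j<0$ on $(0,c]$, while
$$j(x)=-K(c)+\int_c^x[k(x)-k(u)]\,du\qquad(x\ge c).\tag{10}$$

The function $k$ is strictly log-concave. Since $s_0<0$, its mode has rank $x_*\le1/2$. If $c\ge x_*$, the integrand in (10) is nonpositive. Then $j<0$ on $(0,1]$ and we are done.

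Assume instead that $c<x_*$. Since $c-\frac12=(R-\frac12)(1-2P)$, we have $P>1/2$. Controls have positive density at every rank, so $R<1$ and
$$c=1-P+(1-R)(2P-1)>1-P\ge1-\mu\ge x_0.\tag{11}$$
For the last inequality, write $m(s)=\Pr(s_0+V\le s)$ with $V$ symmetric, so that $1-\mu=\mathbb E\,\Phi(s_0+V)$. For $s_0<0$, the sum $\Phi(s_0+y)+\Phi(s_0-y)$ increases in $y\ge0$. The expectation is therefore at least $\Phi(s_0)$.

Put $B=k(x_*)-k(c)>0$. We claim that
$$j(x)\le B\,[1-c-C(x)]\qquad(0\le x\le1).\tag{12}$$
Integrating (12) and using (11) gives $\int j\,d\omega\le B(1-c-P)<0$, as required.

Two observations control the integrand in (10). By unimodality $k(u)\ge\min\{k(c),k(x)\}$, so the integrand is at most $B$. If $x\ge1/2$, it is nonpositive for $u\in[1-x,x]$, because the score at such a rank is at least as close to both $0$ and $s_0$ as the score at rank $x$. We now check (12) on three ranges.

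- For $x\le c$, we have $j(x)\le0$ and $C(x)\le c\le1-c$.
- For $c\le x\le1-c$, the two observations give $j(x)\le B\,[\min(x,1-x)-c]\le B\,[1-c-C(x)]$.
- For $x>1-c$, the integrand is nonpositive on all of $[c,x]$. In particular $k(x)\le k(c)$, so
$$-j(x)\ge K(c)+\int_c^{x_*}[k(u)-k(c)]\,du.$$

To finish the third range, put $L=k(c)/c$. The ratio $k(u)/u=(\varphi/\Phi)\,g$ is nonincreasing for $u\ge x_0$. Thus $k(u)\ge Lu$ on $[x_0,c]$, and $K(c)\ge L(c-x_0)^2/2$. On $[c,x_*]$ the same monotonicity gives $0\le k'(u)\le k(u)/u\le L$, so
$$\int_c^{x_*}[k-k(c)]\,du\ge\frac1L\int_c^{x_*}[k-k(c)]\,k'\,du=\frac{B^2}{2L}.$$
By the arithmetic–geometric mean inequality and (11),
$$-j(x)\ge B(c-x_0)\ge B(c-1+\mu)\ge B\,[c-1+C(x)].$$
This proves (12) and the theorem. □

### C.2 PROOF OF PROPOSITION 1

Take $\rho=J/C=\bar a-C/2$, which is nondecreasing. By (4) and (5), $\mathbb E_\nu\rho\le a-P/2\le c$. Since $m\le1$,
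$$\frac{C(x)}2=\frac1{C(x)}\int_0^xmC\,du\le x-\bar a(x).$$
The first part of Lemma 2 now gives $k(x)(x-\rho(x))\le2k(x)(x-\bar a(x))<2K(x)$ on $(0,1)$. By (1) and the second part of Lemma 2,
$$P(1-P)\frac{dR}{dq}\ge\int\big[K(x)-k(x)(x-\rho(x))\big]\,\omega(dx)\ge(1-\delta)K(1)-\int_{(0,1)}K\,d\omega.$$
The right side is positive, because $K(x)<K(1)$ for $x<1$ and $\omega((0,1))\le\delta\le1-\delta$. □

## D THE COUNTEREXAMPLES AT THE BOUNDARY

*Proof of Theorem 2.* Rescale the link so that $\lambda=1$ in (3). Put $x=1-\pi$ and $\tau=\Phi^{-1}(x)$, and take
$$p_0(z)=F\big(y_0+b(z-\tau)\big).$$
For fixed $y_0$ and $b$, the right side of (1) extends continuously to $(q,\delta)=(1,1)$. There $m=p_0$, $g=p_0'$, and its value is $K(x)-k(x)(x-c)$. It suffices to make this value negative.

Define $F^{[1]}(y)=\int_{-\infty}^yF$ and $F^{[2]}(y)=\int_{-\infty}^yF^{[1]}$. Both are finite, since (3) gives an exponential left tail. Substitute $y=y_0+b(s-\tau)$ and let $b\to\infty$. Because $\varphi$ is bounded, dominated convergence gives
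$$K(x)\to\varphi(\tau)^2F(y_0),\qquad bP\to\varphi(\tau)F^{[1]}(y_0),\qquad b^2P\,(x-a)\to\varphi(\tau)^2F^{[2]}(y_0).$$
In particular $P\to0$ and $a\to x$, so $R\to x$. Also $k(x)=b\,\varphi(\tau)f(y_0)$, and $x-c=(x-a)+(R-\frac12)P$ by (4). Therefore
$$\frac{K(x)-k(x)(x-c)}{\varphi(\tau)^2}\ \longrightarrow\ F-f\left[\frac{F^{[2]}}{F^{[1]}}+\Big(\frac12-\pi\Big)F^{[1]}\right],\tag{13}$$
with the right side evaluated at $y_0$.

By (3), $dy=(1+\kappa F+o(F))\,dF/F$ in the left tail. Integrating twice gives
$$F^{[1]}=F+\tfrac12\kappa F^2+o(F^2),\qquad F^{[2]}=F+\tfrac34\kappa F^2+o(F^2).$$
As $y_0\to-\infty$, the right side of (13) is thus
$$F-F(1-\kappa F)\Big[1+\tfrac14\kappa F+(\tfrac12-\pi)F\Big]+o(F^2)=\Big(\pi-\tfrac12+\tfrac34\kappa\Big)F^2+o(F^2).$$
The coefficient is negative by hypothesis. Choose $y_0$ so that the limit in (13) is negative, and then choose $b$ large. □

*Proof of Corollary 1.* Put $r=\exp y$ and let $y\to-\infty$. The density $f_\alpha$ is a constant times $r^\alpha(1+O(r))$, so $f_\alpha/F_\alpha=\alpha(1+O(r))$. If $\alpha<1$ then $r=o(F_\alpha)$, which gives $\kappa=0$. For the complementary log-log link, $f/F=r/(\exp r-1)=1-r/2+O(r^2)$ and $F=r+O(r^2)$, which gives $\kappa=1/2$. Apply Theorems 1 and 2. □

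## E GENERAL RISK CURVES

### E.1 THE FINITE EXAMPLE

For $0<q<q_1<1$, the curve $m$ at quality $q$ is obtained by applying quality $q/q_1$ to the curve at quality $q_1$. That curve is regular, so (1) holds in this example, with
$$g(s)=\frac{0.95}{\sqrt{1-q^2}}\;\varphi\!\left(\frac{qs-\tau}{\sqrt{1-q^2}}\right).$$
As $q\uparrow1$, the value of $k$ at the threshold tends to infinity. Meanwhile $K(1)\le\varphi(0)\int\varphi g\,ds=0.95\,\varphi(0)\varphi(\tau)$ stays bounded.

At $q=1$ we have $P=0.0725$ and $aP=0.0469375$. Equation (4) gives $R\approx0.659$ and $c\approx0.636$, which is below the threshold rank $0.95$. So the right side of (1) tends to $-\infty$.

### E.2 PROOF OF PROPOSITION 2

As computed in Anonymous (2026),
$$\max_{0\le y\le1}\frac{\delta y(1-y)}{2(1-\delta y)}=\Gamma(\delta),\qquad\text{attained at } y_*=\frac1{1+\sqrt{1-\delta}}.\tag{14}$$
Indeed, the derivative has the sign of $1-2y+\delta y^2$.

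*Upper bound.* Let subscripts $1$ and $2$ refer to the two qualities, and put $x=1-\pi$. We have $C_2\le C_1$ at every rank. For regular risks this follows from $\partial_qC=-k$, and it extends to nondecreasing risks by approximation. It is also Lemma 5 of Anonymous (2026). Hence $\eta:=P_1-P_2=\delta\,[C_1(x)-C_2(x)]$ lies in $[0,\delta\mu]$.

Let $H_i$ and $N_i$ be the distribution functions of rank among recorded cases and controls. Since $R(q_i)=\int N_i\,dH_i$, integration by parts gives
$$R(q_1)-R(q_2)=\int(H_2-H_1)\,dN_2+\int(N_1-N_2)\,dH_1.\tag{15}$$
For $u>x$,
$$1-H_i(u)=\frac{(1-\delta)(\mu-C_i(u))}{P_i},\qquad 1-N_i(u)=\frac{1-u-(1-\delta)(\mu-C_i(u))}{1-P_i},$$
so both integrands in (15) are nonpositive there. For $u\le x$ we have $H_i=C_i/P_i$ and $N_i=D_i/(1-P_i)$, which gives
$$H_2-H_1\le\frac{\eta\,C_2(u)}{P_1P_2},\qquad N_1-N_2\le\frac{\eta\,N_1(u)}{1-P_2}\le\frac{\delta\mu}{1-\mu}.$$
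The second integral in (15) is therefore at most $\delta\mu/(1-\mu)$.

Since $m_2$ is nondecreasing, $C_2(u)\le u\,m_2(u)$, or equivalently $(1-m_2)C_2\le m_2D_2$. Integrating gives $J_2^*\le J_2$, so $J_2^*\le C_2D_2/2$. As $D_2(x)\le1-P_2$, we obtain $\int_0^xC_2\,dN_2\le C_2(x)/2$.

Put $y=1-C_2(x)/\mu$. Then $P_2=\mu(1-\delta y)$ and $\eta/P_1\le1-P_2/\mu=\delta y$. The first integral in (15) is thus at most $\delta y(1-y)/[2(1-\delta y)]$, and (14) completes the bound.

*Attainment.* For large $A$, take
$$p_0(z)=\epsilon+(1-\epsilon)\mathbf 1[z>A],\qquad \epsilon=\sqrt{1-\delta}\,\big(1-\Phi(A)\big),$$
and alert when the score exceeds $A(q_1+q_2)/2$. Let $A\to\infty$, so that $\mu\to0$ and $\pi\to0$.

The patients who would have an event without treatment form a mixture of two groups. The background group has uniform ranks and is alerted with probability tending to zero. The other group has $z>A$, and its mixture weight tends to $y_*$.

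In the second group, a score of quality $q$ equals $qA$ plus a term bounded in probability. Its rank therefore tends to $1$ at both qualities. Its alert probability tends to $0$ at $q_1$ and to $1$ at $q_2$. Since $R-a\to0$ by (4),
$$R(q_1)\to1-\frac{1-y_*}2,\qquad R(q_2)\to1-\frac{1-y_*}{2(1-\delta y_*)}.$$
By (14), the difference tends to $\Gamma(\delta)$. □
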